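# Online Economic Dispatching with Free Disposal and Ramp-Up Look-Ahead: The Worst-Case Price of Uncertainty Is 4, and Below 4.16 with a Peak Charge

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramping limits tie a generator's present output to its future fuel bill. For a microgrid with one aggregated generator, Zhang, Hajiesmaili, Cai, Chen and Zhu gave an online dispatching algorithm whose competitive bound grows linearly with the ramp time. We determine the worst-case price of uncertainty for arbitrary fleets.

In our model, any number of generators, each with its own constant unit fuel cost, capacity and ramping limits, face arbitrary time-varying convex constraints and nonnegative convex network costs. Surplus energy can be discarded, the initial and final ramps are paid for, and there are no start-up costs or storage. Suppose that the present slot and the next $w$ slots are known exactly, and that every generator can ramp up to capacity in $w+1$ slots. Ramping down may take arbitrarily long. We give a deterministic algorithm that is $4$-competitive without a peak charge and $4/(1-2e^{-4})<4.16$-competitive with one. For every $w$, no randomized algorithm has a ratio bounded below $4$ over all such fleets, even on a single bus where only the demand is uncertain. If the window is too short for the ramp-up, no constant ratio is possible.

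## 1. Introduction

A microgrid serves its load from local generators and from an external grid that bills both energy and peak demand. Renewable sources make the net load hard to foresee, so generation has to be scheduled online. Zhang et al. [1] call the best achievable competitive ratio the *price of uncertainty*. They determine it for one aggregated generator without ramping limits: it is $2-\beta$ for their deterministic algorithms and $e/(e-1+\beta)$ for randomized ones, where $\beta$ is the lowest spot price divided by the generation cost. If the generator needs $\Gamma$ slots to ramp up or down, they use $\Gamma-1$ slots of look-ahead, and their bounds are multiplied by $\Gamma$.

This leaves open whether slow generators really make uncertainty more and more expensive, and what happens for a realistic fleet. Two difficulties stand in the way.

▷ **Heterogeneous, networked generators.** The method of [1] cuts the demand into independent layers. This is not available when generators differ in cost, speed or location, because the operator must also decide which ones to run. When output changes carry a linear switching cost, this choice contains online fractional set cover, and the ratio grows logarithmically with the number of generators.

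▷ **Commitments that outlast the forecast.** A generator that ramps down slowly keeps burning fuel long after the look-ahead window ends. If the window only just covers the ramp-up time, a full ramp must also begin as soon as its target slot becomes visible.

We show that the two difficulties together cost only a small universal constant. The model is given in Sec. 2. It has linear fuel costs, convex network costs and free disposal of surplus, and it charges for the initial and final ramps. Our contributions are as follows.

▷ In Sec. 3.1 we treat generators that ramp up instantly but ramp down arbitrarily slowly, with no peak charge. A myopic rule with quadratic bids is $4$-competitive without look-ahead.

▷ In Sec. 3.2 we prove that $4$ is the best possible bound over all such fleets. This holds for randomized algorithms, for every fixed look-ahead, and on a single bus.

▷ In Sec. 4 we allow ramp-up limits and a peak charge. If the window covers the ramp-up times, the ramp-up limits add nothing to the worst-case ratio: it remains exactly $4$. With a peak charge it lies between $4$ and $4.16$. With a shorter window it is unbounded.

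▷ In Sec. 5 we extend the upper bounds to piecewise-linear convex fuel costs and, on a single bus and with an additive error term, to inexact forecasts.

To our knowledge, these are the first competitive ratios for dispatching under hard ramping limits that are independent of the fleet size, the ramp times, the prices and the network.

## 2. Problem Formulation

Slots are indexed by the integers, and the billing cycle is $\mathcal T=\{1,\dots,T\}$. Sums over $t$ run over all integers unless stated otherwise. We write $a^+=\max\{a,0\}$.

**Table 1: Key notations**

| Notation | Definition |
|---|---|
| $p_i,\ C_i$ | Unit fuel cost and capacity of generator $i$ |
| $R_i^{\mathsf u},\ R_i^{\mathsf d}$ | Its ramp-up and ramp-down limits |
| $u_i(t),\ y_i(t)$ | Energy it produces and energy it delivers |
| $v(t),\ V$ | Grid import and its upper limit |
| $f_t$ | Network cost in slot $t$ |
| $p_m$ | Peak price |
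| $w$ | Length of the look-ahead window |

**Local generation.** A fleet is a finite set of generators with positive parameters $p_i,C_i,R_i^{\mathsf u},R_i^{\mathsf d}$. As in [1], production may exceed what is delivered, and the surplus is discarded.

**Network and demand.** The input of slot $t\in\mathcal T$ is a convex, lower semicontinuous function
$$f_t:\ \prod_i[0,C_i]\times[0,V]\to[0,\infty]$$
that is finite somewhere. Outside $\mathcal T$ we set $f_t\equiv0$. Infinite values encode hard constraints. Thus $f_t$ can describe DC power flow with line limits, outages, heat demand and load shedding. The *single-bus* case, with net demand $D(t)$ and spot price $p_e(t)\ge0$, is
$$f_t(y,v)=p_e(t)\,v\ \text{ if }\ \sum_i y_i+v\ge D(t),\qquad f_t(y,v)=\infty\ \text{ otherwise.}$$

**Cost model.** For $p_m\ge0$, the networked peak-aware economic dispatching problem is
$$\textbf{N-PAED}\qquad\min\ \ \mathsf{Cost}=\underbrace{\sum_{i,t}p_iu_i(t)}_{\mathsf{Fuel}}+\underbrace{\sum_t f_t(y(t),v(t))}_{\mathsf{Net}}+\underbrace{p_m\max_t v(t)}_{\mathsf{Peak}}$$
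subject to
$$0\le y_i(t)\le u_i(t)\le C_i,\qquad 0\le v(t)\le V,\qquad -R_i^{\mathsf d}\le u_i(t+1)-u_i(t)\le R_i^{\mathsf u}$$
for all $i$ and $t$, with each $u_i$ finitely supported. Stars mark the variables and costs of an arbitrary feasible offline solution.

The ramps before slot $1$ and after slot $T$ are paid for here, whereas in [1] they are free. Adding them to a schedule costs at most $\sum_i\frac12p_iC_i^2(1/R_i^{\mathsf u}+1/R_i^{\mathsf d})$. Under the convention of [1], our upper bounds therefore hold with an additive constant independent of the input and of $T$.

**Online algorithms.** An algorithm with look-ahead $w$ knows the fleet, $V$ and $p_m$. It makes the decisions for slot $\tau$ from the functions $f_t$ with $t\le\tau+w$. Its competitive ratio $\mathbf{CR}$ is the least $c$ such that, on every input, its expected cost is at most $c$ times the offline optimum. The window *covers the ramp-up time* if
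$$C_i\le(w+1)R_i^{\mathsf u}\quad\text{for every } i.\tag{W}$$
No condition is placed on $R_i^{\mathsf d}$. For one generator with $R^{\mathsf u}=R^{\mathsf d}$, the least such $w$ is the window $\Gamma-1$ of [1]. The worst-case price of uncertainty is
$$\mathbf{PoU}(w)=\sup_{\text{systems satisfying (W)}}\ \inf_{\mathcal A}\ \mathbf{CR}(\mathcal A).$$
We write $\mathbf{PoU}_0(w)$ for the same quantity restricted to $p_m=0$.

## 3. Fast-Starting Generator Case

In this section $R_i^{\mathsf u}\ge C_i$ for all $i$, so only ramping down is restricted. This case already determines the constant $4$, and its main lemma is reused in Sec. 4.

### 3.1 A Deterministic Online Algorithm

Let $w=0$ and $p_m=0$. Bringing a generator down from level $z$ burns about $z^2/(2R^{\mathsf d})$ units of fuel. Although fuel is priced linearly, the commitment is therefore quadratic. Our algorithm, Quadratic-Bid Dispatching, charges for it through a quadratic bid.

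**Algorithm 1 (QBD).** Start with $u=0$. In each slot $t$:

1. Choose $(y(t),v(t))$ to minimize
$$f_t(y,v)+\sum_i\frac{p_i}{R_i^{\mathsf d}}\Big(\big(y_i-u_i(t-1)+R_i^{\mathsf d}\big)^+\Big)^2 .$$
Outside $\mathcal T$, take the minimizer $(0,0)$.
2. Set $u_i(t)=\max\{y_i(t),\,u_i(t-1)-R_i^{\mathsf d}\}$.

The analysis rests on an inequality about a single generator. In it, $z$ stands for the online level and $x$ for the offline output. The term $\sigma$ is not needed for QBD, but it will pay for all the ramping up in Sec. 4.

**Lemma 1.** *Let $x,z:\mathbb Z\to[0,\infty)$ be finitely supported, and suppose that neither decreases by more than $R$ in one step. Define*
$$q(t)=2\Big(1+\frac{z(t)-z(t-1)}{R}\Big)\ge0,\qquad
\sigma(t)=\begin{cases}(x(t)-z(t))^+,&\text{if }x(t+1)<x(t),\\ x(t),&\text{otherwise.}\end{cases}$$
*Then*
$$\sum_t q(t)z(t)\ge2\sum_t z(t),\tag{1}$$
$$\sum_t q(t)x(t)+2\sum_t\sigma(t)\le4\sum_t x(t)+\sum_t z(t).\tag{2}$$

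*Proof.* By scaling, assume $R=1$. Inequality (1) follows from
$$\sum_t z(t)\big(z(t)-z(t-1)\big)=\tfrac12\sum_t\big(z(t)-z(t-1)\big)^2\ge0.$$
Summation by parts gives
$$\sum_tq(t)x(t)=2\sum_tx(t)+2\sum_tz(t)\big(x(t)-x(t+1)\big).$$
Let $\Phi(x,z)=((z/2-x)^+)^2$. Write $x,z,\sigma$ for the values in slot $t$ and $x',z'$ for those in slot $t+1$. Since $\Phi$ telescopes, (2) follows once we show
$$z(x-x')+\Phi(x,z)-\Phi(x',z')\le z/2+(x-\sigma).\tag{3}$$
Note that $x-\sigma$ equals $\min\{x,z\}$ if $x'<x$, and $0$ otherwise.

The function $\Phi$ is nondecreasing in its second argument, so we may take $z'=(z-1)^+$. The left side of (3) is then nonincreasing in $x'\ge0$, because its derivative is $-z+2(z'/2-x')^+\le0$. In each case below we may thus take the smallest admissible $x'$. Put $a=z/2-x$.

▷ **Case 1:** $x'\ge x$. At $x'=x$ the left side is at most $(a^+)^2-((a-\frac12)^+)^2\le a^+\le z/2$.

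▷ **Case 2:** $x'<x$ and $x\ge1$. At $x'=x-1$ we have $\Phi(x',z')\ge((a+\frac12)^+)^2\ge(a^+)^2+a^+$. The left side is at most $z-a^+=z/2+\min\{x,z/2\}$.

▷ **Case 3:** $x'<x<1$. At $x'=0$ the left side is $zx+(a^+)^2-\frac14((z-1)^+)^2$. If $a\ge0$, this equals
$$x^2+\tfrac14\big[z^2-((z-1)^+)^2\big]\le x+z/2,$$
and $x=\min\{x,z\}$. If $a<0$, it is at most $z$, and $z/2\le\min\{x,z\}$.

This proves (3). ∎

**Theorem 1.** *If $p_m=0$ and $R_i^{\mathsf u}\ge C_i$ for all $i$, then QBD is feasible and satisfies $\mathsf{Cost}\le4\,\mathsf{Fuel}^*+\mathsf{Net}^*$. In particular, $\mathbf{CR}(\mathrm{QBD})\le4$.*

*Proof.* Feasibility follows from Step 2. Define $q_i$ as in Lemma 1 with $z=u_i$, $x=u_i^*$ and $R=R_i^{\mathsf d}$. The derivative of the $i$-th bid at $y_i(t)$ is $p_iq_i(t)$. The bids are convex and differentiable, so optimality in Step 1 gives
$$f_t(y(t),v(t))+\sum_ip_iq_i(t)y_i(t)\le f_t(y^*(t),v^*(t))+\sum_ip_iq_i(t)y_i^*(t).$$
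If $u_i(t)>y_i(t)$, then $q_i(t)=0$. Hence $q_iy_i=q_iu_i$. Also $q_iy_i^*\le q_iu_i^*$. Summing over $t$ and applying (1) and (2) yields
$$\mathsf{Net}+2\,\mathsf{Fuel}\le\mathsf{Net}^*+4\,\mathsf{Fuel}^*+\mathsf{Fuel}.\qquad∎$$

### 3.2 A Matching Lower Bound

We apply Yao's principle [2] to a demand process with many nested time scales and one generator for each scale. On its own scale, each generator faces a busy period of heavy-tailed length. The offline schedule chooses the generator's level knowing that length. The demand reveals only the sum of the conditional means of these levels.

**Theorem 2.** *For every $w\ge0$ and $\varepsilon>0$ there is a single-bus system with $R_i^{\mathsf u}=C_i$ for all $i$ on which every randomized algorithm with look-ahead $w$ has $\mathbf{CR}\ge4-\varepsilon$. The spot price is constant, and $p_m\ge0$ is arbitrary.*

*Proof.* **Step 1: the length distribution.** Fix $\alpha>2$ and an integer $M\ge1$. Put $m(k)=\alpha+\min\{k,M\}$ and $C=m(M)$. Let $N\ge1$ be an integer random variable with
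$$\Pr(N=k\mid N\ge k)=\alpha/m(k).$$
Its tail is geometric. Define $X(k)=1+(1-1/\alpha)m(k)$ for $k<M$ and $X(k)=C$ for $k\ge M$. Then $0\le X(k)\le m(k)$, and substitution shows that
$$m(k)=\frac{\alpha}{m(k)}X(k)+\Big(1-\frac{\alpha}{m(k)}\Big)m(k+1).$$
Backward induction from $k=M$ gives
$$\mathbb E[X(N)\mid N\ge k]=m(k)\quad\text{for all }k\ge1.\tag{4}$$
We also have
$$\Lambda:=\sum_{k\ge1}\Pr(N\ge k)\,m(k)=\mathbb E[m(N)^2]/\alpha.$$

We claim that $\alpha$ and $M$ can be chosen so that
$$\mathbb E[m(N)^2]>(4-\varepsilon)\,\mathbb E[X(N)^2].\tag{5}$$
Let $N_\infty$ satisfy $\Pr(N_\infty\ge k)=\prod_{j<k}j/(j+\alpha)=\Theta(k^{-\alpha})$. Then $\min\{N,M\}$ has the law of $\min\{N_\infty,M\}$. The quantity $A_\alpha=\mathbb E[(\alpha+N_\infty)^2]$ is finite. It tends to infinity as $\alpha\downarrow2$, because the tail probabilities increase to $2/(k(k+1))$. By dominated convergence, as $M\to\infty$,
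$$\mathbb E[m(N)^2]\to A_\alpha,\qquad \mathbb E[X(N)^2]\to\mathbb E\big[(1+(1-\tfrac1\alpha)(\alpha+N_\infty))^2\big]\le\big(1+(1-\tfrac1\alpha)\sqrt{A_\alpha}\big)^2 .$$
Taking $\alpha$ close to $2$ and then $M$ large proves (5).

**Step 2: the input and the fleet.** Fix $n\ge1$ and $\delta>0$. A *level-0 episode* is one active slot followed by $w$ idle slots. For $1\le i\le n$, a *level-$i$ episode* draws a fresh copy of $N$, plays $N$ rounds, and ends with $\lceil C/R_i\rceil$ idle slots. Each round consists of $J_i$ independent level-$(i-1)$ episodes. The numbers $J_i$ and $R_i$ are chosen below.

The input is one level-$n$ episode. Idle slots have no demand. An active slot that lies in round $k_i$ of its level-$i$ episode, for $i=1,\dots,n$, has demand
$$D=\sum_{i=1}^n m(k_i).$$

Let $S_i$ be the expected number of active slots in a level-$i$ episode, and let $a_i=J_iS_{i-1}$ be the expected number in one of its rounds. Thus $S_i=a_i\,\mathbb EN$. Generator $i$ has
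$$C_i=R_i^{\mathsf u}=C,\qquad R_i^{\mathsf d}=R_i,\qquad p_i=a_iR_i/\alpha .$$
A backup generator has unit cost $1$, and its capacity and ramping limits equal $nC$. The spot price is $1$.

We choose the parameters in the order $J_1,R_1,J_2,R_2,\dots$. Let $Q_1,Q_2,\dots$ be the numbers of active slots in independent level-$(i-1)$ episodes. They are identically distributed and integrable, so $\mathbb E\max_{j\le J}Q_j=o(J)$. Choose $J_i$ so large that
$$C\cdot\mathbb EN\cdot\mathbb E\max_{j\le J_i}Q_j\le\delta a_i.\tag{6}$$
The expected total duration of the rounds of a level-$i$ episode is finite and does not depend on $R_i$. Choose $R_i$ so small that
$$p_i\,C\cdot\mathbb E[\text{duration of the rounds}]\le\delta a_i.\tag{7}$$
The input contains $S_n/S_i$ level-$i$ episodes in expectation. This number times $a_i$ equals $S:=S_n/\mathbb EN$ for every $i$.

**Step 3: the online cost.** Energy that does not come from generators $1,\dots,n$ costs at least $1$ per unit. Therefore
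$$\mathsf{Cost}\ge\sum_{t\text{ active}}D(t)-\sum_{i=1}^n\Big[\sum_{t\text{ active}}u_i(t)-p_i\sum_tu_i(t)\Big].\tag{8}$$
The first sum has expectation $nS\Lambda$.

Consider one level-$i$ episode. Condition on the input before it and on the algorithm's random choices. Imagine that the rounds continue forever. Let $Q_j$ count the active slots of the $j$-th sub-episode. Let $Z_j$ be the largest value of $u_i$ on the active slots of the first $j$ sub-episodes, with $Z_0=0$.

From an active slot the window shows only idle slots. Hence the actual run has the same values $Z_j$ for $j\le NJ_i$, the sequence $(Q_j,Z_j)_j$ is independent of $N$, and $Q_j$ is independent of $Z_{j-1}$. Put $Y_k=Z_{kJ_i}$.

The output of generator $i$ on the active slots of the episode is at most
$$\sum_{j\le NJ_i}Q_jZ_j\le\sum_{j\le NJ_i}Q_jZ_{j-1}+C\max_{j\le NJ_i}Q_j .$$
Bound the last maximum by the sum of the maxima over the rounds. By (6), the expected output is at most
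$$a_i\sum_k\Pr(N\ge k)\,\mathbb EY_k+\delta a_i.$$

The generator reaches level $Y_N$, and the closing idle period is long enough for a full descent. Its fuel cost within the episode is thus at least
$$p_i\sum_{j\ge0}(Y_N-jR_i)^+\ge \frac{p_iY_N^2}{2R_i}=\frac{a_iY_N^2}{2\alpha}.$$
The right side has expectation $a_i\sum_k\Pr(N\ge k)\,\mathbb E[Y_k^2]/(2m(k))$.

Since $Y-Y^2/(2m)\le m/2$ for all $Y$, the episode contributes at most $a_i(\Lambda/2+\delta)$ in expectation to the $i$-th bracket of (8). Summing over episodes and levels gives
$$\mathbb E[\mathsf{Cost}]\ge nS\Big(\frac{\mathbb E[m(N)^2]}{2\alpha}-\delta\Big).\tag{9}$$

**Step 4: the offline cost.** In each level-$i$ episode, hold generator $i$ at $X(N)$ during the rounds and then ramp it down at full speed. The descent costs at most $a_iX(N)^2/(2\alpha)$, and (7) bounds the expected cost of holding. The backup generator covers any shortfall.

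Identify an active slot by its round and sub-episode numbers at every level. The slot exists exactly when the enclosing episodes have $N_i\ge k_i$ for all $i$. Conditioned on this event, the variables $m(k_i)-X(N_i)$ are independent, are bounded by $C$ in absolute value, and have mean zero by (4). The expected shortfall in the slot is therefore at most $C\sqrt n$. Hence
$$\mathbb E[\text{offline optimum}]\le nS\Big(\frac{\mathbb E[X(N)^2]}{2\alpha}+\delta+\frac{C\,\mathbb EN}{\sqrt n}\Big).\tag{10}$$
By (5), the ratio of the bounds in (9) and (10) exceeds $4-\varepsilon$ for small $\delta$ and large $n$. ∎

**Remark.** (i) Announcing $T$ in advance does not help. Fix a large $T$ and delete all later demand. An algorithm for this horizon extends to the full input by serving the later demand from the backup generator, and the expected extra cost tends to $0$ as $T\to\infty$. (ii) The construction uses many generators with very long ramp-down times. A particular fleet may admit a ratio smaller than $4$.

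## 4. Slow-Responding Generator Case

We now allow ramp-up limits and a peak charge. First we record that (W) cannot be dropped. The argument adapts Proposition 2 of [1] to a positive window.

**Proposition 1.** *Consider one generator with unit cost $p$ and $C>(w+1)R^{\mathsf u}$, on a single bus with $V\ge C$. Every algorithm with look-ahead $w$ has*
$$\mathbf{CR}\ge\frac{p_m\,\big(C-(w+1)R^{\mathsf u}\big)}{p\,C\,\big(1+C/(2R^{\mathsf u})+C/(2R^{\mathsf d})\big)},$$
*which is unbounded as $p_m/p\to\infty$.*

*Proof.* An algorithm with a finite ratio spends nothing on the zero input, so it keeps the generator off until it sees some demand. Present demand $C$ in a single slot. The output in that slot is at most $(w+1)R^{\mathsf u}$, so the peak charge is at least the numerator. The denominator bounds the cost of ramping up to $C$ and down again. ∎

Assume (W) from now on. Set $K=1$ if $p_m=0$, and $K=1/(1-e^{-4})$ if $p_m>0$.

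### 4.1 Setting the Import Cap

Our algorithm keeps the grid import below a cap that rises over time. Call $g:[0,V]\to(-\infty,\infty]$ a *rent function* if it is convex, nonincreasing, lower semicontinuous and finite at $V$. It will represent the cost of a block of slots as a function of the cap.

Given rent functions $g_1,g_2,\dots$, let $G_k=g_1+\dots+g_k$. If $p_m=0$, set $P_k=V$. Otherwise let $P_k^s$ be the smallest minimizer of $s\,p_mP+G_k(P)$ over $[0,V]$, and set
$$P_k=\int_0^4P_k^s\,\frac{e^s}{e^4-1}\,ds.\tag{11}$$
The point $P_k^s$ is monotone in $s$, so the integral is defined. It depends only on $g_1,\dots,g_k$.

**Lemma 2.** *For nonnegative rent functions $g_1,\dots,g_r$ and every $P^*\in[0,V]$,*
$$\sum_{k\le r}g_k(P_k)+p_m\max_{k\le r}P_k\le K\big(G_r(P^*)+4p_mP^*\big).$$

*Proof.* The case $p_m=0$ follows from monotonicity. Let $p_m>0$, and put $\varphi_k(s)=\min_P[s\,p_mP+G_k(P)]$ and $\varphi_0=0$.

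We have $P_k^s\ge P_{k-1}^s$. Indeed, any smaller $P$ is strictly worse than $P_{k-1}^s$ for the previous objective, and it is no better for $g_k$. Thus $\max_kP_k=P_r$.

Next, $\varphi_k(s)\ge\varphi_{k-1}(s)+g_k(P_k^s)$, so $\sum_kg_k(P_k^s)\le\varphi_r(s)$. The function $\varphi_r$ is concave and Lipschitz, and $\varphi_r'(s)=p_mP_r^s$ almost everywhere. By Jensen's inequality, the left side of the claim is at most
$$\int_0^4\big(\varphi_r(s)+\varphi_r'(s)\big)\frac{e^s}{e^4-1}\,ds=\frac{e^4\varphi_r(4)-\varphi_r(0)}{e^4-1}\le K\varphi_r(4).$$
Finally, $\varphi_r(4)\le G_r(P^*)+4p_mP^*$. ∎

### 4.2 An Online Algorithm with the Shortest Possible Window

Split the $w+1$ visible slots into two nearly equal parts:
$$L=\lceil(w+1)/2\rceil,\qquad \ell=\lfloor(w+1)/2\rfloor .$$
The algorithm runs $L$ independent *planners*. Planner $j\in\{0,\dots,L-1\}$ cuts time into blocks $B=\{b,\dots,b+L-1\}$ with $b\equiv j\pmod L$. It plans $B$ at time $b-\ell$, when the whole block first becomes visible. The *lead-in* of $B$ is
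$$A(B)=\{b-\ell,\dots,b-1\},$$
which lies inside the preceding block.

A single planner may have too little notice to ramp up in time. The planners decide at staggered times, however, and Lemma 4 shows that their average can always be delivered.

**Plans.** Fix a planner. It maintains a nominal level $z_i(t)$ for each generator. All its variables are zero before the block containing slot $1$. For deliveries $y$ on $B$ and $\tau\in A(B)\cup B$, define
$$\nu_i^B(\tau;y)=\max_{t\in B,\ t\ge\tau}\big[y_i(t)-R_i^{\mathsf u}\min\{t-\tau,\ell\}\big].$$
A *plan* for $B$ is a triple $(y,v,z)$, indexed by the slots of $B$, such that
$$y_i(\tau)\ge0,\qquad0\le v(\tau)\le V,\qquad\nu_i^B(\tau;y)\le z_i(\tau)\le C_i\qquad(\tau\in B).$$
In particular $y_i\le z_i$, and the plans form a compact convex set. The *lead-in energy* is
$$\lambda_i^B(y)=\sum_{\tau\in A(B)}\big(\nu_i^B(\tau;y)-z_i(\tau)\big)^+,$$
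where the levels on $A(B)$ have already been fixed. It is convex in $y$.

**Prices.** For real prices $\pi=(\pi_i(t))_{i,\,t\in B}$, let
$$\Psi_\pi(y,v,z)=\sum_{t\in B}f_t(y(t),v(t))+\sum_ip_i\lambda_i^B(y)+\sum_i\sum_{t\in B}\pi_i(t)z_i(t).$$
Let $g_\pi(P)$ be the minimum of $\Psi_\pi$ over plans with $v\le P$ throughout $B$. This is a rent function. Let $P(\pi)$ be the cap from Sec. 4.1 when $g_\pi$ is appended to the rent functions recorded for the planner's earlier blocks.

A plan is an *equilibrium* if it minimizes $\Psi_\pi$ subject to $v\le P(\pi)$, where $\pi$ is held fixed at the values that the plan itself determines through
$$\pi_i(t)=\frac{2p_i}{2-K}\Big(1+\frac{z_i(t)-z_i(t-1)}{R_i^{\mathsf d}}\Big).\tag{12}$$

We call the resulting algorithm Staggered Equilibrium Dispatching. Superscripts $j$ refer to planner $j$.

**Algorithm 2 (SED).** In each slot $\tau\ge1-w$:

1. The planner that has a block starting at $\tau+\ell$ selects an equilibrium plan for that block and records its rent function $g_\pi$.
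2. Set $y(\tau)=\frac1L\sum_jy^j(\tau)$ and $v(\tau)=\frac1L\sum_jv^j(\tau)$.
3. Set $u_i(\tau)=\max_t\rho_{i,t}(\tau)$, where
$$\rho_{i,t}(\tau)=\begin{cases}\dfrac1L\displaystyle\sum_{j\text{ has planned }t\text{ by time }\tau}\big(y_i^j(t)-R_i^{\mathsf u}\min\{t-\tau,\ell\}\big)^+,&\tau\le t,\\[3mm] \big(y_i(t)-R_i^{\mathsf d}(\tau-t)\big)^+,&\tau>t.\end{cases}$$

For $w=0$ and $p_m=0$, QBD is an implementation of SED. The next lemma shows that SED is always well defined.

**Lemma 3.** *Every block has an equilibrium. In any equilibrium $\pi\ge0$. Consequently the recorded rent functions are nonnegative and $z_i(t)\ge z_i(t-1)-R_i^{\mathsf d}$. Only finitely many recorded rent functions are nonzero, and each $z_i$ is finitely supported.*

*Proof.* The interval on which $g_\pi$ is finite does not depend on $\pi$. On that interval $g_\pi$ is continuous, being a lower semicontinuous convex function of one variable. It is also Lipschitz in $\pi$, uniformly in $P$, because the levels are bounded. So $g_\pi(P)$ is jointly continuous there. The point $P(\pi)$ lies in this interval.

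The map $\pi\mapsto P(\pi)$ is continuous. This is trivial if $p_m=0$. Otherwise fix $\pi$. For all but countably many $s$, the minimizer used in (11) is unique, since the intervals of minimizers for distinct $s$ have disjoint interiors. By compactness and lower semicontinuity, a unique minimizer is stable under uniformly small changes of the objective. Bounded convergence then gives continuity at $\pi$.

To each plan, associate the prices (12), and then the set of plans that minimize $\Psi_\pi$ subject to $v\le P(\pi)$. These sets are nonempty and convex. The correspondence has a closed graph, by the two continuity statements and the lower semicontinuity of $\Psi$. Kakutani's theorem [3] states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with nonempty convex values and a closed graph, has a fixed point. A fixed point here is an equilibrium.

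Suppose that $\pi_i(t)<0$ in an equilibrium. Raising $z_i(t)$ up to $C_i$ keeps the plan feasible and changes no other term of $\Psi_\pi$. Optimality therefore forces $z_i(t)=C_i\ge z_i(t-1)$. Then (12) gives $\pi_i(t)>0$, a contradiction.

In a block that lies after $T$, the zero plan has value $0$. Hence $g_\pi\equiv0$ and $\pi_i(t)z_i(t)=0$. So in each slot of such a block, $z_i$ either is zero or has fallen by $R_i^{\mathsf d}$. ∎

### 4.3 Feasibility and Competitive Ratio

Define the cost of planner $j$ as
$$\mathsf{Cost}^j=\sum_ip_i\Big(\sum_tz_i^j(t)+\sum_B\lambda_i^B(y^j)\Big)+\sum_tf_t(y^j(t),v^j(t))+p_m\max_tv^j(t).$$

**Lemma 4.** *Under (W), SED is an online algorithm with look-ahead $w$, its schedule is feasible, and $\mathsf{Cost}\le\frac1L\sum_j\mathsf{Cost}^j$.*

*Proof.* Each step uses only plans that have already been made, and these involve slots up to $\tau+w$. Fix a generator and drop its index.

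Slot $t$ is planned by exactly one planner at each of the $L$ times $t-w,\dots,t-\ell$. (Blocks before slot $1$ are regarded as planned on time, with zero deliveries.) Thus $\rho_t$ is zero before $t-w$. At each of these $L$ times, its old terms stay unchanged and it gains one new term, of size at most
$$(C-\ell R^{\mathsf u})^+/L\le R^{\mathsf u}.$$
Here we used (W) and $L+\ell=w+1$.

From $t-\ell$ to $t$, each of the $L$ terms grows by at most $R^{\mathsf u}/L$ per slot, and $\rho_t(t)=y(t)$. Afterwards $\rho_t$ falls by at most $R^{\mathsf d}$ per slot. So every $\rho_t$ obeys the ramping and capacity limits. Their pointwise maximum $u$ does too. Moreover $u\ge y$, and $u$ is finitely supported by Lemma 3.

To bound the fuel, let
$$U^j(\tau)=z^j(\tau)+\big(\nu^B(\tau;y^j)-z^j(\tau)\big)^+$$
if $\tau$ lies in the lead-in of a block $B$ of planner $j$. There is at most one such block. If there is none, let $U^j(\tau)=z^j(\tau)$.

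Suppose that $t\ge\tau$ belongs to a block $B$ that planner $j$ has planned by time $\tau$. Then $\tau\in A(B)\cup B$, and
$$\big(y^j(t)-R^{\mathsf u}\min\{t-\tau,\ell\}\big)^+\le\nu^B(\tau;y^j)^+\le U^j(\tau).$$
For $t<\tau$, Lemma 3 gives $y^j(t)-R^{\mathsf d}(\tau-t)\le z^j(\tau)\le U^j(\tau)$. Hence $u(\tau)\le\frac1L\sum_jU^j(\tau)$. Summing over $\tau$ bounds $\mathsf{Fuel}$. The bounds on $\mathsf{Net}$ and $\mathsf{Peak}$ follow from convexity. ∎

It remains to compare a planner with the offline solution. The key point is that the offline lead-in energy fits within the spare term of Lemma 1.

**Lemma 5.** *Fix a planner and a generator $i$. Define $\sigma$ as in Lemma 1, with $x=u_i^*$ and $z=z_i$. Then*
$$\sum_B\lambda_i^B(y^*)\le2\sum_t\sigma(t).$$

*Proof.* Drop the index $i$ and fix a block $B$. Let $t^*$ maximize $x$ over $B$, and put $\theta=x(t^*)-\ell R^{\mathsf u}$.

Consider $\tau\in A(B)$. In the maximum defining $\nu^B(\tau;y^*)$, a term with $t-\tau\le\ell$ is at most $x(\tau)$, by the ramp-up limit. Every other term is at most $\theta$. Hence
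$$\lambda^B(y^*)\le\sum_{\tau\in A(B)}(x(\tau)-z(\tau))^++\sum_{\tau\in A(B)}(\theta-x(\tau))^+.\tag{13}$$
The first sum is at most $\sum_{\tau\in A(B)}\sigma(\tau)$. We show that the second is at most $\sum_{s\in B}\sigma(s)$.

Let $k$ be the number of slots of $A(B)$ with $x<\theta$. We may assume $k\ge1$. Then $\theta>0$, $\ell\ge1$, and the second sum is at most $k\theta$. Let $\tau_0$ be the last slot before $t^*$ with $x(\tau_0)<\theta$. It lies in $A(B)\cup B$. Since $x(\tau_0+1)<\theta+R^{\mathsf u}$, we have
$$x(t^*)-x(\tau_0+1)>(\ell-1)R^{\mathsf u}.$$
So at least $\ell$ slots $s$ with $\tau_0<s<t^*$ satisfy $x(s+1)>x(s)$. Each of them has $\sigma(s)=x(s)\ge\theta$. Only $\ell-k$ slots of $A(B)$ have $x\ge\theta$, so at least $k$ of these slots lie in $B$. This gives $k\theta\le\sum_{s\in B}\sigma(s)$.

The blocks are disjoint, and so are the lead-ins. Summing (13) over $B$ proves the lemma. ∎

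**Theorem 3.** *Under (W), for every input and every feasible offline solution, SED satisfies*
$$\mathsf{Cost}\le\frac{4K}{2-K}\,\mathsf{Fuel}^*+K\,\mathsf{Net}^*+4K\,\mathsf{Peak}^*.\tag{14}$$
*Thus $\mathbf{CR}(\mathrm{SED})\le4$ if $p_m=0$, and $\mathbf{CR}(\mathrm{SED})\le4/(1-2e^{-4})$ in general. For every $w\ge0$, whether or not randomization is allowed,*
$$\mathbf{PoU}_0(w)=4,\qquad 4\le\mathbf{PoU}(w)\le\frac4{1-2e^{-4}}<4.16 .$$

*Proof.* By Lemma 4, it suffices to prove (14) for each $\mathsf{Cost}^j$. Fix a planner, write $(y,v,z)$ for its variables, and write $\mathsf{Net}^j$ and $\mathsf{Peak}^j$ for the last two terms of its cost. Define $q_i$ and $\sigma_i$ as in Lemma 1, with $x=u_i^*$, $z=z_i$ and $R=R_i^{\mathsf d}$. The hypotheses of that lemma hold by Lemma 3, and $\pi_i=p_iq_i/(2-K)$.

On every block, $(y^*,v^*,u^*)$ is a plan. Indeed, for $\tau\le t$ in $B$ we have $t-\tau\le L-1\le\ell$, and $y_i^*(t)-R_i^{\mathsf u}(t-\tau)\le u_i^*(\tau)$. With $P^*=\max_tv^*(t)$, the recorded rent function therefore satisfies $g_\pi(P^*)\le\Psi_\pi(y^*,v^*,u^*)$. The selected plan has value $g_\pi(P(\pi))$ and respects the cap $P(\pi)$. Lemma 2 now gives
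$$\begin{aligned}&\mathsf{Net}^j+\mathsf{Peak}^j+\sum_ip_i\Big[\sum_B\lambda_i^B(y)+\frac{\sum_tq_i(t)z_i(t)}{2-K}\Big]\\&\qquad\le K\,\mathsf{Net}^*+4K\,\mathsf{Peak}^*+K\sum_ip_i\Big[\sum_B\lambda_i^B(y^*)+\frac{\sum_tq_i(t)u_i^*(t)}{2-K}\Big].\end{aligned}$$

By (1), the fraction on the left is at least $2\sum_tz_i(t)/(2-K)$. Since $0<2-K\le1$, Lemma 5 and (2) show that the bracket on the right is at most
$$\frac{2\sum_t\sigma_i(t)+\sum_tq_i(t)u_i^*(t)}{2-K}\le\frac{4\sum_tu_i^*(t)+\sum_tz_i(t)}{2-K}.$$
Move the terms in $z_i$ to the left. The coefficient of $p_i\sum_tz_i(t)$ becomes $(2-K)/(2-K)=1$, so the left side becomes $\mathsf{Cost}^j$. This is (14).

The largest coefficient in (14) is $4K/(2-K)$. It equals $4$ if $p_m=0$ and $4/(1-2e^{-4})$ otherwise. The lower bounds follow from Theorem 2. ∎

**Remark.** (i) The network cost, which includes the energy bought from the grid, is multiplied only by $K<1.02$ in (14). (ii) SED does not use $T$, and it needs no bounds on spot prices or on the variation of the demand.

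## 5. Convex Fuel Costs and Prediction Errors

**Corollary 1.** *Under (W), the upper bounds of Theorem 3 also hold if each fuel cost is a time-invariant, increasing, convex, piecewise-linear function that vanishes at $0$.*

*Proof.* Write a generator's cost as $\sum_{k\ge0}c_k(u-\theta_k)^+$, with finitely many $c_k>0$ and $0=\theta_0<\theta_1<\dots<C$. Replace it by virtual generators with unit costs $c_k$, capacities $C-\theta_k$ and the same ramping limits. Given virtual deliveries $\tilde y_k$, define the new network cost as the minimum of $f_t$ over real deliveries satisfying $0\le y\le\theta_k+\tilde y_k$ for all $k$. This function is convex and lower semicontinuous, and (W) still holds.

A real solution gives a virtual one through $\tilde u_k=(u-\theta_k)^+$ and $\tilde y_k=(y-\theta_k)^+$. A virtual solution gives a real one, online, through $u=\min_k(\theta_k+\tilde u_k)$ and the minimizing $y$. Both maps preserve feasibility, and neither increases any of the three cost terms. ∎

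**Corollary 2.** *Consider a single bus under (W). Suppose that at time $t-w$ the algorithm learns $p_e(t)$ and a forecast $\hat D(t)$, while the true demand $D(t)$ is revealed only in slot $t$. Assume that $V$ is at least every demand and every forecast, and let $\eta(t)=|D(t)-\hat D(t)|$. Then an online algorithm achieves*
$$\mathsf{Cost}\le\frac{4K}{2-K}\,\mathsf{Cost}^*+K\sum_tp_e(t)\eta(t)+(1+4K)\,p_m\max_t\eta(t).$$

*Proof.* Run SED on the forecasts and import whatever is missing. This raises $v(t)$ by at most $(D(t)-\hat D(t))^+$. An offline solution for $D$ becomes feasible for $\hat D$ after raising $v^*(t)$ by at most $(\hat D(t)-D(t))^+$. Apply (14) to that solution and add the two corrections. ∎

## 6. Related Work

The closest work is that of Zhang et al. [1], from which we take the peak-aware objective, free disposal, and a window matched to the ramp time. Their bounds $\Gamma(2-\beta)$ and $\Gamma e/(e-1+\beta)$ concern one aggregated generator with equal ramping limits, and they are smaller than ours when $\Gamma$ is small. Lu et al. [4] study homogeneous generators with start-up costs. They obtain a ratio of at most $3$ for fast units and a further bound under ramping and minimum on/off constraints. Later work considers predictions [5, 6] and peak minimization with storage [7].

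For general online convex optimization with ramp constraints, Badiei, Li and Wierman [8] bound the additive competitive difference. Shi et al. [9] give a framework for computing the best ratio among affine policies for a given system. Their models do not assume free disposal, and neither work gives a universal multiplicative constant.

With linear switching costs in place of ramping limits, logarithmic ratios are obtained by regularization [10, 11]. Logarithmic growth is unavoidable already in the parking permit problem [12]. Theorem 3 shows that hard ramping limits behave differently.

Several of our ingredients are known. Averaging staggered planners comes from Averaging Fixed Horizon Control [13, 8], although our individual planners need not produce feasible schedules. Lemma 2 combines the be-the-leader argument [14] with the exponential density of randomized ski rental [15], which is also used in [1]. The constant $4$ is that of Doob's $L^2$ maximal inequality, and Step 1 of Theorem 2 is a discrete version of its classical extremal construction [16]. Kesselheim et al. [17] use conditional means of the offline optimum, together with maximal inequalities, to prove upper bounds for online covering and related problems. Our lower bound builds the demand from such conditional means.

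## 7. Conclusion and Future Work

With free disposal, constant unit fuel costs and a window covering the ramp-up time, the worst-case price of uncertainty of ramp-limited dispatching is exactly $4$. A single bus already attains this value in the limit, and arbitrary convex networks do not increase it. One peak charge raises it by less than four percent.

We have not determined the exact value with a peak charge, which lies between $4$ and $4/(1-2e^{-4})$. The exact value for fleets with $R_i^{\mathsf u}=R_i^{\mathsf d}$ is also open, since our lower bound needs slow ramping down. QBD solves one convex program per slot, but we have not analyzed the time needed to compute the equilibria of SED. Storage and start-up costs lie outside our model.
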